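# On the Bias of BFS in Graphs That Look Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurant, Markopoulou and Thiran calculated the degree bias of Breadth First Search (BFS) in the random graph $RG(p_k)$, and proposed to extend the calculation to properties such as assortativity and clustering. We determine how much all local properties together can say about the high-degree tail of a BFS sample.

We consider every graph sequence with the same local limit as $RG(p_k)$, where $p_k$ has minimum degree at least 3, finite variance and unbounded support. Suppose that the nodes above some degree threshold hold a small fraction $\eta$ of all stubs, and that BFS covers a fraction $f\ge\eta^{O(1)}$ of the graph. Then these nodes form at most a fraction $\eta^{1/2-o(1)}$ of the sample, and they contribute at least $\eta^{2+o(1)}$ to its average degree. Both exponents are attained from almost every seed, in graphs built for the given coverage. For a power law with exponent $\gamma>3$, the extreme sampled exponents are $\gamma/2$ and $2\gamma-2$. Finally, for finitely supported $p_k$ with minimum degree at least 5, we construct expanders with the same local limit in which BFS prefers low-degree nodes.

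## I. Introduction

Large networks are often measured by running BFS until a fraction $f$ of the nodes has been collected. Kurant, Markopoulou and Thiran [1] analyzed this procedure in $RG(p_k)$, the random graph with degree distribution $p_k$. There, BFS samples nodes without replacement, with weights proportional to their degrees. The observed average degree $\langle k^*\rangle$ falls from the Random Walk (RW) value $\langle k^2\rangle/\langle k\rangle$ to the true value $\langle k\rangle$ as $f$ grows.

This prediction did not fully match their Facebook measurements. They attributed the difference to structure missing from the model, and named assortativity, clustering and communities as the next ingredients to add.

In this paper, we ask how far such an extension can go. We fix not a few local statistics but all of them, namely the frequency of every neighborhood of every fixed radius. If these frequencies agree asymptotically with those of $RG(p_k)$, we call the graph sequence a *twin* of $RG(p_k)$.

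Our main result is the range of the tail bias over all twins, with sharp exponents (Theorems 1 and 2). Table I shows it for power laws. For example, when the real exponent is 4, BFS reports 3 or 4 in $RG(p_k)$, whereas the extremes among twins are 2 and 6. So local statistics do constrain the bias, but they are far from determining it. We also show that excluding well-separated communities does not rescue the prediction (Theorem 3).

**Table I. Overview of results** for $p_k\asymp k^{-\gamma}$, $k\ge3$, $\gamma>3$. The exponents for twins hold up to an arbitrarily small error.

| | $RG(p_k)$ [1] | Extreme over twins |
|---|---|---|
| Smallest sampled exponent (small $f$) | $\gamma-1$, for $k\ll 1/f$ | $\gamma/2$, for $k\le f^{-2/\gamma}$ |
| Largest sampled exponent | $\gamma$ | $2\gamma-2$ |
| Largest $\langle k^*\rangle$ as $f\to0$, for $\gamma<4$ | bounded | $f^{-(4-\gamma)/\gamma}$ |
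| Can $\langle k^*\rangle$ be below $\langle k\rangle$? | no | yes, at any given $f<1$ |

*Scope.* All results are limits of large graphs at a fixed coverage. They assume minimum degree at least 3 and finite degree variance. Our examples are worst cases, and they depend on $f$. We prove expansion only for the examples of Theorem 3. We study the composition of the sample, and we do not rule out estimators that use the edges inside it.

Section II reviews related work. Sections III and IV define the technique and the model. Section V states the main result and proves the bounds, and Section VI shows that they are attained. Section VII treats expanders, and Section VIII concludes.

## II. Related Work

*Analyzing BFS.* The closest papers are [1] and its sequel [2]. The latter reports that the $RG(p_k)$ correction works well on many real topologies. It also gives estimators that are unbiased on every graph but have large variance. Gile [3] uses a similar random graph approximation for respondent-driven sampling. The bias of shortest-path trees is analyzed in [4], [5], and recent work derives snowball likelihoods for Erdős–Rényi and latent space graphs [6]. These bias calculations each concern a particular random model. Rohe [7] and Roch and Rohe [8] allow general graphs, but study the variance of sampling with replacement. We know of no earlier bounds on the BFS bias over all graphs with a given local limit.

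*Local limits.* We use the framework of [9], [10]. Some global quantities are determined by the local limit on expanders, such as the size of the giant percolation cluster away from criticality [11]. Theorem 3 shows that the BFS bias is not one of them.

*Borrowed tools.* We rely on two published theorems, stated where they are used: the approximation of unimodular trees by finite graphs [12], [13], and the expansion of the configuration model [14]. Gluing consistent marginals along a tree is standard [15]. Hiding a labeling without changing local statistics is the idea of quiet planting [16]. The sets that we hide are unions of horoballs; invariant random horoballs in hyperbolic space appear in [13].

## III. Graph Exploration Technique

BFS starts at a seed and uses a first-in first-out queue. The neighbors of a node may be enqueued in any order. The sample $S$ consists of the first $\lceil f|V|\rceil$ nodes, and $\widehat q_k$ is the fraction of them that have degree $k$ in the whole graph. We write $B(v,r)$ and $B(A,r)$ for the set of nodes within distance $r$ of a node $v$ or a set $A$.

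Let $\mathrm{par}(x)$ be the earliest neighbor of $x$ in the BFS order, with the seed as its own parent. Let $z$ be the last node of $S$.

**Lemma 1.** *If $u\in S$ and $w=\mathrm{par}^i(u)\ne\mathrm{par}^i(z)$, then $B(w,i)\subseteq S$.*

*Proof.* The map $\mathrm{par}$ is nondecreasing in the BFS order. Also, $\mathrm{par}(x)\le x'$ whenever $x'$ equals $x$ or is adjacent to it. By induction on $i$, every $x\in B(w,i)$ satisfies $\mathrm{par}^i(x)\le w$. Since $u\le z$, we have $w<\mathrm{par}^i(z)$. Hence $x<z$. ∎

Call $u\in S$ *ordinary* (for a given $r$) if it is farther than $2r$ from both $z$ and the seed. Its ancestors $w_i=\mathrm{par}^i(u)$ then form a path, and
$$B(w_i,i)\subseteq S\qquad(1\le i\le r).\tag{1}$$

## IV. Graph Model: Twins of $RG(p_k)$

Throughout, $p_0=p_1=p_2=0$ and $\langle k^2\rangle<\infty$. As in [1], multigraphs are allowed. Let $k_v$ be the degree of $v$, and let $X_v=k_v-1$. Define a random variable $X$ and two parameters by
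$$\mathbb P(X=k-1)=\frac{kp_k}{\langle k\rangle},\qquad b=\mathbb EX\ge2,\qquad \eta_k=\sum_{l\ge k}\frac{lp_l}{\langle k\rangle}.$$
Thus $\eta_k$ is the fraction of stubs on nodes of degree at least $k$. It is also the frequency of these nodes under RW.

The local limit of $RG(p_k)$ is a random tree $T$. Its root $o$ has degree distribution $p_k$, and every other node independently has $X$ children. A *branch* at $v$ is a component of $T-v$. Given $k_o$, the branches at $o$ are independent Galton–Watson trees whose law does not depend on $k_o$. We have $\mathbb E|B(o,r)|=O(b^r)$.

A *twin* is a sequence of finite connected graphs $G_n$ in which, for every $r$, the radius-$r$ neighborhood of a uniform node converges in law to that of $o$.

- A distribution $q$ is *observable* at coverage $f$ if $\widehat q\to q$ along some twin, for some seeds and neighbor orders.
- A twin *shows* $q$ if $\widehat q\to q$ uniformly over all neighbor orders and all but $o(|V|)$ seeds.

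The *inclusion probability* of degree $k$ is $\pi_k=fq_k/p_k$.

The tree $T$ is unimodular [10]. This means that it satisfies the mass transport principle, $\mathbb E\sum_v g(T,o,v)=\mathbb E\sum_v g(T,v,o)$ for all $g\ge0$. A set $Z$ of nodes is *invariant* if it is defined measurably from $T$ without reference to the root. Its *density* is $\mathbb P(o\in Z)$. For all $\rho$ and $M$,
$$\mathbb P\big(o\in B(Z,\rho)\big)\le \mathbb P\big(|B(o,2\rho)|>M\big)+M\,\mathbb P(o\in Z).\tag{2}$$
To see this, let each $v\in Z$ with $|B(v,\rho)|\le M$ send unit mass to every node of $B(v,\rho)$.

Eq. (2) also holds in finite graphs with a uniform root. So in a sequence that converges locally to $T$, only $o(|V|)$ nodes lie within a fixed distance of any $o(|V|)$ nodes.

## V. Analyzing the Node Degree Bias

### A. The random graph (baseline)

In $RG(p_k)$, the formula of [1] reads $\pi_k=1-(1-t)^k$, where $t$ is fixed by $\sum_kp_k\pi_k=f$. Hence $\pi_k\asymp\min(1,fk)$.

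### B. All twins (Main Result)

In the next two theorems, $p_k$ is as in Section IV and has unbounded support.

**Theorem 1.** *For all $\varepsilon,C>0$ there is $k_0=k_0(p,\varepsilon,C)$ with the following property. If $k\ge k_0$, $f\ge\eta_k^C$, and $q$ is observable at coverage $f$, then*
$$\sum_{l\ge k}q_l\le\eta_k^{1/2-\varepsilon}\qquad\text{and}\qquad\sum_{l\ge k}l\,q_l\ge\eta_k^{2+\varepsilon}.$$

**Theorem 2.** *Let $0<\varepsilon<1/2$ and $0<f<1$.*

*(a) Some twin shows, at coverage $f$, a distribution with*
$$q_k\ge c\,p_k\min\big(1/f,\ k\,\eta_k^{-1/2+\varepsilon}\big)\quad\text{for all }k\ge k_0,$$
*where $c>0$ and $k_0$ depend only on $p$ and $\varepsilon$.*

*(b) Some twin shows, at coverage $f$, a distribution with*
$$q_k\le C\,p_k\,\eta_k^{1-\varepsilon}\quad\text{for all }k,$$
*where $C$ depends only on $p$, $\varepsilon$ and $f$.*

The exponents in the two theorems match. Part (b) gives $\sum_{l\ge k}lq_l=O(\eta_k^{2-\varepsilon})$. For part (a), note that $\eta_l=O(1/l)$, so the degrees between $k$ and $O(1/\eta_k)$ carry half of $\eta_k$. Taking $f=\eta_k^2$ then gives $\sum_{l\ge k}q_l=\Omega(\eta_k^{1/2+\varepsilon})$.

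**Corollary.** *Let $p_k\asymp k^{-\gamma}$ for $k\ge3$, with $\gamma>3$. For every $\varepsilon>0$ and $0<f<1$, one twin shows $q_k\ge ck^{-\gamma/2-\varepsilon}$ for $k_0\le k\le f^{-2/\gamma}$, and another shows $q_k\le Ck^{-(2\gamma-2)+\varepsilon}$ for all $k$. Neither exponent can be improved. If $\gamma<4$, the supremum of the observable average degrees is $f^{-(4-\gamma)/\gamma+o(1)}$ as $f\to0$.*

*Proof.* The claims about exponents follow by substituting $\eta_k\asymp k^{2-\gamma}$ into both theorems. For the last claim, summing $kq_k$ up to $f^{-2/\gamma}$ gives the lower bound.

For the upper bound, write $\langle k^*\rangle=\sum_{k\ge1}\sum_{l\ge k}q_l$. Bound the inner sum by 1 for $k\le f^{-\varepsilon}$, by $O(k^{1-\gamma/2+\varepsilon})$ for $f^{-\varepsilon}<k\le f^{-2/\gamma}$, and by $O(k^{1-\gamma}/f)$ beyond that. The middle bound is Theorem 1, and the last follows from $q_l\le p_l/f$. ∎

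### C. Counting paths in the tree

Below, $r$ is a large integer. A quantity is *negligible* if it is $O(b^{-Cr})$ for every $C$. By (2), if a set has negligible density, then so does its neighborhood of radius $O(r)$. Since $\mathbb Ek_o<\infty$, a union bound over the branches at $o$ also preserves negligibility.

Given functions $a_0,\dots,a_j$ with values in $[0,1]$, define the *path sum* of a branch by
$$Y_j=\sum_{x_j,\dots,x_0}\ \prod_{i=0}^j a_i(X_{x_i}).$$
The sum runs over the paths that descend from the top node $x_j$ of the branch. In law, $Y_i$ is $a_i(X)$ times a sum of $X$ independent copies of $Y_{i-1}$. Put $m_i=b^i\,\mathbb Ea_0(X)$. Let $\Sigma_K$ be a sum of $K\ge1$ independent copies of $Y_j$.

**Lemma 2.** *Suppose that $\Gamma\ge1$, and that $x\,a_i(x)\,m_{i-1}\le\Gamma$ for all $x$ and $1\le i\le j$. Then, for $y>0$,*
$$\mathbb P\big(\Sigma_K\ge6Km_j+6(j+1)\Gamma y\big)\le e^{-y}.$$

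*Proof.* Let $\theta=1/(j+1)$, $s=\theta/(6\Gamma)$ and $\psi_i=\log\mathbb Ee^{sY_i}$. We claim that $\psi_i\le2sm_i(1+\theta)^i$, which is at most $6sm_i$.

This holds for $i=0$, because $e^x\le1+2x$ on $[0,1]$. For $i\ge1$, Jensen's inequality gives
$$e^{\psi_i}\le\mathbb E\exp\big(Xa_i(X)\psi_{i-1}\big).$$
By induction the exponent is at most $\theta$. On $[0,\theta]$ we have $e^x\le1+(1+\theta)x$. Thus $\psi_i\le(1+\theta)b\psi_{i-1}$, which proves the claim. Now apply Markov's inequality to $e^{s\Sigma_K}$. ∎

**Lemma 3.** *For $0<\varepsilon<1$ there are $D\ge2$ and $c,\alpha>0$ with the following property. Let $\omega(x)=\min(1,D/x)$. If $a_i=\omega$ for all $i\ge1$, then for every $a_0$ and every $M\ge1$,*
$$\mathbb P(\Sigma_K\le M)\le3\exp\Big(-c\,\big(Kb^{-\varepsilon j}m_j/M\big)^\alpha\Big).$$

*Proof.* Let $\beta=b^{1-\varepsilon}$, and choose $D$ with $\mathbb E\min(X,D)>\beta$. The function $\Phi(x)=-\log\mathbb Ee^{-x\min(X,D)}$ is increasing. It satisfies $\Phi(x)\ge2x$ for all $x\ge0$, and $\Phi(x)\ge\beta x$ on some interval $[0,x_0]$.

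Put $\alpha=\min(1,\log_\beta2)$ and $g(x)=\min\big(x,\ x_0(x/x_0)^\alpha\big)$. Checking $x\le x_0$ and $x>x_0$ separately gives $\Phi(g(x))\ge g(\beta x)$.

Let $\varphi_i=-\log\mathbb Ee^{-Y_i/M}$. Then $\varphi_0\ge m_0/(2M)$, and Jensen's inequality gives $\varphi_i\ge\Phi(\varphi_{i-1})$. With $y=\beta^jm_0/M$, it follows that
$$\varphi_j\ge g(y/2)\ge c\min(y,y^\alpha)$$
for some constant $c\le1$. If $Ky\ge1$, then $K\varphi_j\ge c(Ky)^\alpha$, and we use $\mathbb P(\Sigma_K\le M)\le e^{1-K\varphi_j}$. If $Ky<1$, the claimed bound exceeds 1. ∎

Note that $k_v\,\omega(X_v)\le2D$ at every node. The next lemma is needed only in Section VI.

**Lemma 4.** *Let $0<\varepsilon<1$ and $r\ge r_0(p,\varepsilon)$. Let $Z$ be invariant, with density $\zeta$. With probability at least $1-b^{\varepsilon r}\zeta-b^{-r}$, every branch at $o$ has at least $b^{(1-\varepsilon)r}$ nodes outside $Z$ at distance exactly $r$ from $o$.*

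*Proof.* Take $\omega$ from Lemma 3 with $\varepsilon/3$. Let $o$ send to each $w$ at distance $r$ the mass $\prod_{x\in(o,w]}\omega(X_x)\le1$. By Lemma 3, every branch receives at least $2b^{(1-\varepsilon/2)r}$, except with negligible probability. In that case, a failure of the conclusion forces $Z$ to receive at least $b^{(1-\varepsilon/2)r}$.

By mass transport, the expected mass sent to $Z$ is
$$\mathbb E\Big[1_{o\in Z}\ \omega(X_o)\sum_{\text{branches at }o}Y_{r-1}\Big],$$
where now $a_0=1$ and $a_i=\omega$ for $i\ge1$. Lemma 2 with $\Gamma=Db^r$ shows that the values $Y_{r-1}>b^{(1+\varepsilon/4)r}$ contribute negligibly to this expectation. The other values contribute at most $2Db^{(1+\varepsilon/4)r}\zeta$. Markov's inequality finishes the proof. ∎

### D. Proof of Theorem 1

Fix a small $\varepsilon$ and a large $k$. Write $\eta=\eta_k$, and call a node of degree at least $k$ a *hub*. Take $\omega$ from Lemma 3. We prove the bounds with a constant multiple of $\varepsilon$, which suffices.

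In each part we choose $r\asymp\log(1/\eta)$ and define a set of *bad* nodes. Badness is determined by a bounded neighborhood and has negligible density in $T$. A sampled node of $G_n$ is *good* if it is ordinary, its ball of radius $4r+1$ is a tree, and no bad node lies within distance $2r$ of it. As $n\to\infty$, the sampled nodes that are not good form a negligible fraction of $V$. Since $f\ge\eta^C$, they also form a negligible fraction of $S$.

*1) Hubs cannot be too rare.* Let $r=\lceil(1+3\varepsilon)\log_b(1/\eta)\rceil$. A node $v$ is bad in either of two cases:

- $B(v,r)$ contains no hub.
- $v$ is a hub, and more than $\eta^{-2-7\varepsilon}k_v$ nodes can be reached from it by paths of length at most $2r$ with no hub in their interior.

The first case is negligible by Lemma 3, with $K=M=1$, $j=r-1$ and $a_0$ the indicator of a hub.

For the second case, apply Lemma 2 for each $j<2r$, with
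$$a_0=1,\quad a_i(x)=1_{x+1<k},\quad \Gamma=kb^{2r},\quad K=k_v\ge k,\quad y=r^2.$$
The number of reachable nodes is $O(r^4k_vb^{2r})$, except with probability $2re^{-r^2}$. So this case is negligible too.

Let $u\in S$ be good. By (1), the ball $B(w_r,r)$ lies in $S$, and it contains both $u$ and a hub. So a path of length at most $2r$ leads from $u$ to a hub inside $S$. Charge $u$ to the first hub $v$ on this path. That hub is not bad, so it is charged at most $\eta^{-2-7\varepsilon}k_v$ times.

To pass to the limit, discard the nodes charged to hubs of degree above $\Delta$. By (2), their limiting fraction tends to 0 as $\Delta\to\infty$. We obtain
$$\tfrac12\le\eta^{-2-7\varepsilon}\sum_{l\ge k}l\,q_l .$$

*2) Hubs cannot be too frequent.* Let $\Lambda=\eta^{-1/2}$ and $r=\lceil\log_b\Lambda\rceil+1$. We let every good hub spread mass over the sample, in such a way that no node receives much.

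For a good hub $u\in S$, let $i\ge1$ be the first index with $X_{w_i}b^{i-1}\ge\Lambda$, and put $w=w_i$. Clearly $i\le r$. Consider the nodes $v$ at distance $i$ from $w$ in the $X_w$ branches at $w$ that do not contain $u$. By (1), they all lie in $S$. To each of them, $u$ sends the mass
$$\frac1{X_wb^{i-1}}\prod_{x\in(w,v]}\omega(X_x).$$

*Mass sent.* Call $w$ bad if the total of these masses is below $\eta^{2\varepsilon}$ for some omitted branch and some $i\le r$ with $X_wb^{i-1}\ge\Lambda$. Apply Lemma 3 with $a_0=\omega$, $j=i-1$, $K=X_w$ and $M=Kb^{i-1}\eta^{2\varepsilon}\ge1$. The ratio in its exponent is $\Omega(\eta^{-\varepsilon})$, so these nodes have negligible density.

*Mass received.* A node $v$ receives at most
$$\frac{\omega(X_v)}{\Lambda}\sum_{i\le r}\ \sum_{\text{branches at }v}Y^{(i)}.\tag{3}$$
Here $Y^{(i)}$ is the path sum with $j=2i-1$, with $a_0$ the indicator of a hub, and with
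$$a_l(x)=\begin{cases}1_{xb^{l-1}<\Lambda}&1\le l<i,\\ \min\big(1,\ \Lambda/(xb^{i-1})\big)&l=i,\\ \omega(x)&l>i.\end{cases}$$
We have $m_l=\eta b^l\le b^4$. The product $xa_l(x)m_{l-1}$ is at most $\Lambda\eta\le1$ for $l\le i$, and at most $Db^4$ for $l>i$.

Lemma 2 with $K=1$ and $y=r^2$ now gives $Y^{(i)}=O(r^3)$ for all $i$ and all branches, except with negligible probability. Call $v$ bad if this fails. Otherwise (3) is $O(r^4/\Lambda)$.

So every good hub sends at least $\eta^{2\varepsilon}$, and every node of $S$ receives $O(r^4\eta^{1/2})$. Hence
$$\sum_{l\ge k}q_l=O\big(r^4\eta^{1/2-2\varepsilon}\big)\le\eta^{1/2-3\varepsilon}.\qquad∎$$

## VI. Constructing Twins with Extreme Bias

We first make BFS grow from a chosen small set, whatever the seed. We then reduce the choice of this set to linear inequalities on $T$, and solve them.

### A. Removing the dependence on the seed

**Lemma 5.** *Let $H$ range over a sequence of connected graphs with $N\to\infty$ nodes and maximum degree $\Delta$. Let $A$ be a set of $o(N)$ nodes, and let $L$ satisfy $\Delta^{L+1}=o(\log\log N)$. We can add $o(N)$ nodes and edges, keeping the graph connected, so that:*

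1. *For every seed in $H$, some ball around it differs from $B_H(A,L)$ in $o(N)$ nodes, uniformly in the seed.*
2. *Every old node gains at most one edge, and the new nodes contribute $o(N)$ to $\sum_vk_v^t$ for every fixed $t$.*

*Proof.* Let $m=\lfloor\log\log N\rfloor$. Add to $A$ a maximal set of nodes with pairwise distances above $m$. There are at most $2N/m$ of them, so $B_H(A,L)$ changes by $o(N)$ nodes. Every node is now within distance $m$ of $A$, and so $|A|\ge N/\Delta^{m+1}$.

Let $J=m^2$ and $Q=\lfloor N^{1/(J+m)}\rfloor$. Then $N=Q^{J+m+o(1)}$ and $m^{O(m^2)}=Q^{o(1)}$. Add a *core* with node set $\{1,\dots,Q\}^J$, in which two words are adjacent if they differ in one position. Its diameter is $J$.

Make each core node the root of a tree of depth $\ell$. The roots have $JQ$ children, the nodes at depth $\ell-1$ have two to four children, and the other internal nodes have two. The trees are disjoint, and their leaves are exactly the nodes of $A$. This is possible for the $\ell$ with
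$$2^{\ell-1}\le|A|/(JQ^{J+1})<2^\ell,$$
so that $2^\ell=Q^{m-1+o(1)}$. There are at most $|A|$ new nodes. Their degrees are at most 5, except for the $Q^J$ core nodes, whose degrees are at most $2JQ$. This proves part 2.

Let $s$ be a seed in $H$, let $d=d_H(s,A)$, and let $\rho=d+2\ell+J+L$. Paths through the core show that $B(s,\rho)\supseteq B_H(A,L)$. It remains to count the other nodes of $H$ in $B(s,\rho)$. Consider a shortest path from $s$ to such a node.

Paths that avoid the core have at most $(\Delta+5)^{\rho+1}=Q^{O(m\log m)}=o(N)$ endpoints.

A path that meets the core takes at least $d+\ell$ steps before its first core node, and at least $\ell+L+1$ steps after its last one. At most $J-1$ steps lie in between. They all stay in the core, because leaving it and returning costs at least $2\ell>J$ steps.

Being simple, the path enters the core by a straight ascent from a leaf, and exits by a straight descent to a leaf. Only $O(m^2)$ steps precede the ascent or follow the descent. So the number of endpoints is at most
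$$(\Delta+5)^{O(m^2)}\cdot JQ^{J-1}\cdot JQ2^\ell=Q^{J+m-1+o(1)}=o(N).\qquad∎$$

Every ball around the seed is an initial segment of the BFS order. Therefore, if $|B_H(A,L)|=(f+o(1))N$, the sample at coverage $f$ differs from $B_H(A,L)$ in $o(N)$ nodes.

### B. Sampling with other weights

A *height function* on $T$ takes values in $\{0,1,2,\dots\}$ and changes by at most 1 along each edge. Let $\mathrm{up}_h(v)$ be the number of neighbors of $v$ at height $h(v)+1$.

A *plan* is a measure $\nu$ on height functions, defined measurably from $T$ without reference to the root, that has two properties. First, its *weight* $F(v)=\nu\{h(v)\ge1\}$ is bounded by a constant. Second,
$$\int\big(\mathrm{up}_h(v)-1\big)\,1_{h(v)=j}\ d\nu(h)\ \ge\ 0\qquad\text{for all }v\text{ and all }j\ge1.\tag{4}$$
Individual height functions may have peaks. Eq. (4) asks for a higher neighbor only on average.

**Lemma 6.** *Let $F$ be a pointwise limit of weights of plans, and let $t>0$ be such that $f=\mathbb E[1-e^{-tF(o)}]\in(0,1)$. Then some twin shows, at coverage $f$, the inclusion probabilities*
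$$\pi_k=\mathbb E\big[1-e^{-tF(o)}\ \big|\ k_o=k\big].$$
*In this twin, every finite moment of $p_k$ is the limit of the corresponding empirical moment.*

The formula of [1] has the same form, with $F(v)=k_v$.

*Proof.* By a diagonal argument, it suffices to treat a single plan. After rescaling $\nu$ and $t$, assume that $F\le1/2$.

*1) Removing the peaks.* Define probability laws on nodes and edges by
$$P_v(j)=\nu\{h(v)=j\},\qquad P_{uv}(i,j)=\nu\{h(u)=i,\ h(v)=j\},$$
for $j\ne0$ and $(i,j)\ne(0,0)$ respectively. The remaining probability goes to $0$ and to $(0,0)$. The edge laws have the node laws as their marginals.

Given height $j\ge1$ at $v$, each neighbor has a conditional probability of height $j+1$. By (4), these probabilities sum to at least 1. Lay arcs of these lengths end to end, in random order, around a circle of length 1, and pick a uniform point. The neighbors whose arcs contain the point get height $j+1$. The others get heights from their conditional laws with $j+1$ excluded. For $j=0$, sample the neighbors independently.

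This defines a law on the star of $v$. It has the prescribed edge marginals, and a center of positive height always has a higher neighbor.

Glue the star laws along $T$, conditionally independently across each edge. On a finite connected union of stars, the joint law is the product of the star laws divided by the laws of the shared edges. It does not depend on the root, so the labeled tree is unimodular.

Now let $h$ be the maximum of a Poisson($t$) number of such labelings, independent given $T$, with $h=0$ if there are none. It is a height function in which every node of positive height has a higher neighbor. Hence, for every $L$,
$$\{h\ge1\}=B\big(\{h\ge L+1\},L\big),\qquad \mathbb P\big(h(v)\ge1\mid T\big)=1-e^{-tF(v)}.\tag{5}$$

*2) Passing to finite graphs.* Every unimodular labeled tree is a local limit of finite labeled graphs ([13, Theorem 5.1]; see also [12]). Take such graphs $H_n$ for $(T,h)$.

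Delete all edges at nodes of degree above $\Delta_n$, where $\Delta_n\to\infty$ slowly. The local limit is unchanged, and the finite moments now converge. There are $o(N)$ components, because $T$ is infinite. Link them in a chain, which adds at most 2 to the degrees of $o(N)$ nodes.

Let $A=\{h\ge L_n+1\}$, where $L_n\to\infty$ slowly. Then $|A|=o(N)$. By (5) and local convergence, $B(A,L_n)$ has $(f+o(1))N$ nodes, of which $(p_k\pi_k+o(1))N$ have degree $k$. Apply Lemma 5. By (2), it preserves the local limit. ∎

In particular, the clustering coefficient of these twins tends to 0. So does their assortativity, when $\langle k^3\rangle<\infty$ and $p_k$ is not concentrated on one degree.

### C. Reversing the bias

Consider the Markov chain on $\{0,1,\dots\}$ that moves from 0 to 1, and elsewhere moves up with probability $1/3$ and down with probability $2/3$. It is reversible for the measure $\mu_0=1$, $\mu_j=3\cdot2^{-j}$ ($j\ge1$), which has total mass 4.

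Run this chain along $T$, starting from $\mu$, and add $r+1$ to all heights. By reversibility, the resulting measure does not depend on the root. The left side of (4) equals $k_v-1\ge2$ at height $r+1$, and $\mu_j(k_v/3-1)\ge0$ at height $r+1+j$.

The surplus at height $r+1$ can pay for peaks. For every node $w$, add the *cone* $\max(0,\ r+1-d(w,\cdot))$ with a mass $c_w\in[0,1]$ that is defined without reference to the root. A cone contributes negatively to (4) only at $w$, at height $r+1$, where it contributes $-c_w$. Therefore Lemma 6 applies to
$$F(v)=4+\sum_{w\in B(v,r)}c_w.\tag{6}$$
To obtain bounded weights, keep only the cones with $|B(w,2r)|\le M$, and let $M\to\infty$.

For example, take $r=0$ and $c_w=1/k_w$. Then $\pi_k$ strictly decreases in $k$. So for every $p_k$ not concentrated on one degree and every $0<f<1$, some twin shows $\langle k^*\rangle<\langle k\rangle$.

### D. Seeking hubs: proof of Theorem 2(a)

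Fix a small $\varepsilon$. For large $r$, define
$$U=\{v:\ \eta_{k_v}\le b^{-2r}\},\qquad Z=\{w:\ |B(w,r)|>b^{(1+2\varepsilon)r}\}.$$
Let $c_w=1$ if $w\notin Z$ and some node of $U$ lies at distance exactly $r$ from $w$. Otherwise let $c_w=0$. Denote the weight (6) by $F_r$.

The expected number of nodes of $U$ at distance $r$ from $o$ is $O(b^{-r})$. By mass transport,
$$\mathbb EF_r(o)\le4+b^{(1+2\varepsilon)r}\,\mathbb P(c_o=1)=O(b^{2\varepsilon r}).$$

The set $Z$ has density $O(b^{-2\varepsilon r})$. By Lemma 4, with probability at least $3/4$, a given branch at $o$ has at least $b^{(1-\varepsilon)r}$ nodes outside $Z$ at distance $r$.

This event depends on that branch alone, because the radius-$r$ ball around such a node meets the rest of $T$ only in $o$. So its probability does not depend on $k_o$. By Markov's inequality, it holds for at least half of the branches with probability at least $1/2$. Thus, whenever $p_k>0$ and $\eta_k\le b^{-2r}$,
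$$\mathbb P\Big(F_r(o)\ge\tfrac12kb^{(1-\varepsilon)r}\ \Big|\ k_o=k\Big)\ge\tfrac12 .$$

Finite sums of plans are plans, so Lemma 6 applies to $F=\sum_{r\ge r_0}b^{-3\varepsilon r}F_r$. This function is positive and has finite mean. Choose $t$ to give coverage $f$; then $t\ge f/\mathbb EF(o)$.

For large $k$, use the largest $r$ with $\eta_k\le b^{-2r}$. We get
$$\pi_k\ge\tfrac12\Big(1-\exp\big(-c\,fk\,\eta_k^{-1/2+2\varepsilon}\big)\Big),$$
with $c$ independent of $f$. This is part (a), with $2\varepsilon$ in place of $\varepsilon$. ∎

### E. Avoiding hubs: proof of Theorem 2(b)

The constant 4 in (6) gives weight to every hub, so we need another way to pay for peaks. We use a hierarchy of cones. Each peak is paid for by the event that two taller cones meet there. Taller cones get much less mass, and only they may touch the larger hubs.

Fix $\varepsilon<1/10$ and a large integer $L_0$. Define
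$$r_i=\lceil\varepsilon L_i\rceil,\quad L_{i+1}=L_i+r_i,\quad \tau_i=b^{\varepsilon r_i},\quad U_i=\{v:\ \eta_{k_v}\le b^{-(1+\varepsilon)L_i}\}.$$

*1) Allowed peaks.* We construct invariant sets $W_i$ such that every $v\in W_i$ satisfies three conditions:

- (i) $B(v,L_i)$ contains no node of $U_i$.
- (ii) $|B(v,r_i)|\le\tau_ib^{r_i}$.
- (iii) Every branch at $v$ has at least $b^{r_i}/\tau_i$ nodes of $W_{i+1}$ at distance $r_i$ from $v$.

First fix $I$ and let $W_I$ contain all nodes. For $i=I-1,\dots,0$, let $W_i$ be the set of nodes that satisfy (i)–(iii). Let $\zeta_i$ be the density of its complement.

By Markov's inequality, (i) and (ii) fail with probability $O(b^{-\varepsilon L_i}+1/\tau_i)=O(1/\tau_i)$. For (iii), use Lemma 4 with $\varepsilon^2/2$. Together they give
$$\zeta_i\le C_0/\tau_i+b^{\varepsilon^2r_i/2}\,\zeta_{i+1},$$
where $C_0$ depends only on $p$. Since $\tau_{i+1}/\tau_i\ge b^{\varepsilon^2r_i-\varepsilon}$, downward induction yields $\zeta_i\le2C_0/\tau_i$ when $L_0$ is large.

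As $I\to\infty$, each set $W_i$ decreases. The limits obey the same density bound, and they satisfy (i)–(iii) because $T$ is locally finite.

*2) The plan.* Select each node of $W_{i+1}$ independently with probability $\sigma_i=1/(2\tau_ib^{r_i})$, and let
$$h_i(v)=\max\big(0,\ L_{i+1}-d(v,\text{selected nodes})\big).$$
Put $\nu=\sum_{i\ge0}\lambda_i\,\mathrm{Law}(h_i\mid T)$, where $\lambda_0=1$ and $\lambda_{i+1}=8\tau_{i+1}^4\sigma_i\lambda_i$.

For large $L_0$ we have $r_{i+1}\le2r_i$, and so $\lambda_{i+1}/\lambda_i\le b^{-(1-8\varepsilon)r_i}$. Hence
$$\lambda_i\le b^{-(1-8\varepsilon)(L_i-L_0)},\tag{7}$$
and $\nu$ has bounded total mass.

We now check (4). An unselected node of positive height has a higher neighbor. So the only negative contribution of $h_i$ is $-\lambda_i\sigma_i$, at height $L_{i+1}$, at the nodes of $W_{i+1}$.

Next, let $v\in W_i$. Consider the event that exactly two nodes of $B(v,r_i)$ are selected, that both lie at distance $r_i$, and that they lie in different branches. By (ii) and (iii), its probability is at least
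$$(b^{r_i}/\tau_i)^2\,\sigma_i^2\,(1-\sigma_i)^{\tau_ib^{r_i}}\ \ge\ \tau_i^{-4}/8 .$$
On this event, $h_i(v)=L_i$ and $v$ has two higher neighbors.

Applied with $i+1$, this shows that $h_{i+1}$ contributes at least $\lambda_{i+1}\tau_{i+1}^{-4}/8=\lambda_i\sigma_i$ at height $L_{i+1}$, at every node of $W_{i+1}$. This cancels the negative contribution, so $\nu$ is a plan.

*3) The weights.* By (i), $h_i(v)\ge1$ requires $v\notin U_{i+1}$. Since $L_{i+1}\le(1+\varepsilon)L_i+1$, this implies $b^{-L_i}=O\big(\eta_{k_v}^{1/(1+\varepsilon)^2}\big)$. Summing (7) over these indices $i$ gives
$$F(v)\le C\,\eta_{k_v}^{1-10\varepsilon}.$$

By step 2, $F>0$ on $W_0$, and the density of $W_0$ exceeds $f$ if $L_0$ is large. So some finite $t$ gives coverage $f$. Lemma 6 yields $\pi_k\le tC\eta_k^{1-10\varepsilon}$. This is part (b), with $10\varepsilon$ in place of $\varepsilon$. ∎

## VII. The Effect of Expansion

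One might suspect that such examples need communities joined by few edges. For finitely supported $p_k$, a wide range of biases occurs without them. Recall that the *conductance* of a graph is the minimum, over all cuts, of the number of crossing edges divided by the smaller of the two degree sums.

**Theorem 3.** *Let $p_k$ have finite support and minimum degree $\delta\ge5$. Choose any numbers $\pi_k\in(0,1)$ on this support with $\max_k\pi_k/\min_k\pi_k<2(\delta-1)/5$. Then some twin with conductance bounded away from 0 shows these inclusion probabilities at coverage $f=\sum_kp_k\pi_k$.*

For example, let half of the nodes have degree 100 and half have degree 1000. At any given $f\le1/2$, the nodes of degree 100 can form 97% of the sample. In $RG(p_k)$ they always form less than half of it.

*Proof.* Choose $a$ with $\frac52a<\pi_k<(\delta-1)a$ for all $k$. Let $\beta=\delta-1$ and $\kappa=(\delta-2)/\delta$, and let $L$ be large.

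*1) Construction.* Split the nodes of each degree among the heights $0,\dots,L$, in the proportions
$$\mu_i=a(1-1/\beta)\beta^{1-i}\quad(1\le i<L),\qquad \mu_L=\mu_{L-1}/\delta,\qquad \mu_0=1-\sum_{i\ge1}\mu_i .$$
As $L\to\infty$, we have $\mu_0\to1-a$. Label the stubs of the nodes of degree $k$ as follows.

- At height $L$, all stubs are *down*.
- At heights $1,\dots,L-1$, a node has $\lfloor k/\delta\rfloor$ or $\lceil k/\delta\rceil$ *up* stubs, with average $k/\delta$. Its other stubs are down.
- At height 0, a fraction $y_k=(\pi_k-a)/(1-a)$ of the nodes have between 1 and $k-3$ up stubs, with average $ka\kappa/(\mu_0y_k)$. The other nodes have none. All remaining stubs are *flat*.

The last average is feasible for large $L$. It tends to $ka\kappa/(\pi_k-a)$, which lies strictly between 1 and $k-3$, because $k\kappa\ge\delta-2$ and $k\kappa/(k-3)\le3/2$.

With these proportions, the up stubs at height $i$ are as numerous as the down stubs at height $i+1$. Match them uniformly at random, and match the flat stubs uniformly among themselves. For integrality, round so that there is an $o(N)$ excess of up stubs at each height, and then give $o(N)$ nodes one extra down or flat stub. Call the resulting graph $H$.

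*2) Local limit.* For every height and label, the fraction of the stubs of degree-$k$ nodes that have this height and label is independent of $k$. So a uniform stub of any given type belongs to a node of degree $k$ with limiting probability $kp_k/\langle k\rangle$.

Expose the matchings around one or two uniform nodes. Each new node has this degree law whatever was seen before, and collisions have probability $o(1)$. By the second moment method, the neighborhood frequencies of $H$ converge in probability to those of $T$.

*3) The sample.* The flat edges form a configuration model with bounded degrees, all at least 3. With probability $1-o(1)$, such a graph has conductance at least a fixed $\alpha>0$ [14, Lemma 5.3]. In particular, $H$ is connected.

Let $A$ be the set of nodes at height $L$. Then $B_H(A,L)$ consists of the nodes of positive height and their neighbors. It contains a fraction $1-\mu_0+\mu_0y_k+o(1)$ of the nodes of degree $k$, and this tends to $\pi_k$. Let $L\to\infty$ slowly with $N$, fix typical realizations of $H$, and apply Lemma 5.

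*4) Conductance.* Orient the edges between different heights downward, and orient the added trees toward their leaves. At every node that is not at height 0, the out-degree exceeds the in-degree by at least a constant fraction $c$ of the degree. This is immediate for the added nodes. For the old nodes, whose degrees are bounded, it follows from $k-2\lceil k/\delta\rceil-1\ge1$.

Take a cut with $e$ crossing edges. Let $Z$ be a side that contains at most half of the nodes at height 0, and let $Z_0$ be its part at height 0. Then $|Z_0|\le e/\alpha$. The net number of oriented edges leaving $Z\setminus Z_0$ gives
$$c\sum_{v\in Z\setminus Z_0}k_v\ \le\ e+\sum_{v\in Z_0}k_v\ =\ O(e).$$
So the degree sum of $Z$ is $O(e)$, with constants independent of $L$ and $N$. ∎

## VIII. Conclusion and Future Directions

For minimum degree at least 3 and finite variance, we found the extreme exponents of the tail bias of BFS among all graphs that are locally identical to $RG(p_k)$. Local statistics leave the whole range between a square root and a square, and they do not fix even the direction of the bias.

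In practice, a good fit of degrees, assortativity and clustering is therefore not enough to justify a model-based reweighting of a BFS sample. Some assumption on global structure is needed, and Theorem 3 shows that positive conductance alone does not supply it. The stationary distribution of RW, in contrast, gives the same limiting degree distribution in all our examples. This supports the advice in [1] to prefer random walks for node statistics.

We leave three questions open: the extreme exponents for $2<\gamma\le3$, whether the condition $f\ge\eta_k^C$ can be removed from Theorem 1, and whether expanders can attain the exponents of Theorem 2.
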